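# Minimax Rates for Shape-restricted Single-index Hazard Models under Bounds on the Index Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Sun, Yuan and Huang stated an $n^{-1/3}$ convergence rate for the monotone single-index hazard model, assuming that every one-dimensional projection of the covariates has a density bounded from above and below. We show that the ratio $K>1$ of the two bounds determines the exponent of the best possible rate. We consider bounded covariates of fixed dimension $p\geq2$, a follow-up probability bounded away from zero, and a bounded monotone link. The lower density bound is imposed on a sufficiently short fixed interval, inside which the link increases by at least a fixed amount. The minimax rate for the regression direction is then $n^{-1/(2K)+o(1)}$. A matched-pair estimator attains this rate without tuning parameters, and the lower bound persists for Hölder links of any order below one. For $p=2$ and $K>2$, the lower bound also holds when the support is convex and the density bounds hold throughout it. In that case every sequence of estimators fails to attain $n^{-1/3}$ at some fixed distribution satisfying the conditions of Qin et al.

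**Keywords** *concordance; identifiability; minimax lower bound; self-affine set; semiparametric estimation*

## 1 Introduction

A single-index hazard model keeps the linear risk score of the Cox model and lets the data determine how the score affects risk. For a failure time $T$ and a $p$-dimensional covariate $X$, the monotone version of the model is

$$\lambda(t\mid x)=\lambda(t)/r(x^\top\beta),\qquad t\in[0,\tau],\tag{1}$$

where the link $r$ is positive and non-decreasing, $\|\beta\|=1$, and the baseline cumulative hazard satisfies $\Lambda(\tau)=1$. Write $(\beta_0,r_0,\Lambda_0)$ for the true parameters. Qin et al. (2023) developed a maximum likelihood procedure for (1). Their Theorem 2 states that

$$\|\widehat\beta-\beta_0\|+\|\widehat r-r_0\|+\|\widehat\Lambda-\Lambda_0\|=O_p(n^{-1/3}),\tag{2}$$

and they leave open whether $\widehat\beta$ is $\sqrt n$-consistent. Their condition on the covariates asks for a bounded convex support, together with upper and lower bounds on the density of $X^\top\beta$ for every unit vector $\beta$.

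In the corresponding regression problem, Balabdaoui et al. (2019a) obtained the rate $n^{-1/3}$ for the composite regression function, and transferred it to the direction under further assumptions. Dai et al. (2022) reached the same rate, up to logarithms, for Lipschitz links. They assumed that the error in the composite function is at least proportional to the error in the direction, and explored lower bounds numerically. Balabdaoui et al. (2019b) constructed $\sqrt n$-consistent score estimators under smoothness conditions. Ma and Cai (2026) proved nearly parametric bounds for the rank estimator of Han (1987), assuming bounds on conditional covariate densities and a lower bound on the slope of the response. These results do not say how well $\beta_0$ can be estimated when only one-dimensional projections are controlled.

In this paper we determine the optimal exponent in that setting. It is $1/(2K)$, where $K$ is the ratio of the upper density bound to the lower one. Over the class defined in the Appendix, the direction can therefore be estimated faster than $n^{-1/3}$ when $K<3/2$, while $n^{-1/3}$ is unattainable when $K>3/2$ and the central interval is short enough. We also show that (2) does not hold under its stated conditions, and that no other polynomial rate can replace it, whatever the estimator.

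Rates that depend on the covariate distribution are familiar from problems identified through thin tails (Khan and Tamer, 2010). Here the covariates are bounded and no index density need approach zero. To our knowledge, the dependence of the exponent on the density ratio has not been observed before.

## 2 A Matched-pair Estimator

Let $C$ be the censoring time, $Y=\min(T,C)$ and $\Delta=\mathbf 1(T\leq C)$. We observe $n$ independent copies of $(Y,\Delta,X)$. Denote by $\mathcal P(K,w)$ the class of distributions that satisfy (1) and conditions (A1)–(A3) in the Appendix. The main condition is that, for some $m>0$, every $X^\top\beta$ has a density that is at most $Km$ everywhere and at least $m$ on $[-w,w]$. The link must increase by at least $\eta$ over $[-w/2,w/2]$.

The first result measures how strongly these conditions identify the direction. All proofs are in the Appendix.

**Proposition 1.** *Under (A1), there is $c=c(K,w)>0$ such that, for all unit vectors $\beta,\beta'$, all $|t|\leq w/2$ and all $t'\in[-\infty,\infty]$,*

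$$\Pr\{\mathbf 1(X^\top\beta\leq t)\neq\mathbf 1(X^\top\beta'\leq t')\}\geq c\|\beta-\beta'\|^K.\tag{3}$$

*If (A2) also holds, then for every non-decreasing $r$ and every unit vector $\beta$,*

$$E|r(X^\top\beta)-r_0(X^\top\beta_0)|\geq c\eta\|\beta-\beta_0\|^K.\tag{4}$$

Inequalities like (3) with exponent one are standard when two-dimensional projections have densities bounded below; see Diakonikolas et al. (2020, Claim 2.1). The exponent $K$ comes from comparing two logarithmic integrals, in the spirit of the length–area method for quasiconformal maps (Ahlfors, 1966).

By (4), an $n^{-1/3}$ rate for the composite function would give $n^{-1/(3K)}$ for the direction. We obtain a faster rate by comparing directions without estimating the link.

Consider unit vectors $\beta$ and $\beta'$ that produce no ties among the subjects, and let $R_i$ and $R_i'$ be the ranks of $X_i^\top\beta$ and $X_i^\top\beta'$. A *cut* is an integer $k\in\{0,\ldots,n\}$. Subject $i$ *rises* across $k$ if $R_i\leq k<R_i'$, and *falls* across $k$ if $R_i'\leq k<R_i$. A pair $(i,j)$ *straddles* $k$ if $R_i\leq k<R_j$. Starting with all subjects unused, we build a set of pairs $\mathcal M(\beta,\beta')$ by repeating two steps. All choices follow a fixed rule that depends only on the two rankings.

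(M1) Let $\mathcal K$ be the set of cuts across which some unused subject rises and some unused subject falls. Stop if $\mathcal K$ is empty. Choose an inclusion-minimal set of unused subjects containing one that rises across each cut in $\mathcal K$. Choose such a set of falling subjects as well.

(M2) For each $k\in\mathcal K$, form a pair $(i,j)$ of chosen subjects, with $i$ rising and $j$ falling across $k$. Keep an inclusion-minimal subfamily of these pairs that straddles every cut in $\mathcal K$. Add it to $\mathcal M(\beta,\beta')$ and mark its members as used.

In each pair, $\beta$ predicts that $i$ fails first and $\beta'$ predicts that $j$ does. The evidence for $\beta$ against $\beta'$ is

$$U(\beta,\beta')=\sum_{(i,j)\in\mathcal M(\beta,\beta')}\big\{\Delta_i\mathbf 1(Y_i\leq Y_j\wedge\tau)-\Delta_j\mathbf 1(Y_j\leq Y_i\wedge\tau)\big\},$$

and the estimator is

$$\widetilde\beta\in\arg\min_{\beta'}\max_\beta U(\beta,\beta').$$

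The summands are the scores of Gehan (1965), which also underlie the partial rank estimator of Khan and Tamer (2007). Building estimators from pairwise tests is an idea of Le Cam and Birgé; see Birgé (2006). The matching makes the summands conditionally independent while retaining a signal of the size given by (3).

**Theorem 1.** *Let $p\geq2$ and $K\geq1$. There is a constant $A$, depending only on $p$ and the fixed constants in (A1)–(A3), such that for every $P\in\mathcal P(K,w)$ and $n\geq2$,*

$$P\Big\{\|\widetilde\beta-\beta_0\|\leq A\Big(\frac{\log n}{n}\Big)^{1/(2K)}\Big\}\geq1-\frac3n.$$

The estimator uses none of the constants, and censoring may depend on the covariates.

## 3 Lower Bounds

The exponent in Theorem 1 cannot be increased. Below, $\|\widehat r-r_0\|$ denotes the $L_2$ distance on $[-w,w]$.

**Theorem 2.** *Let $p\geq2$ and $K>1$. There is $w_0=w_0(p,K)>0$ such that, for $0<w\leq w_0$ and $\zeta>1/(2K)$,*

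$$\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{P\in\mathcal P(K,w)}P\big(\|\widehat\beta-\beta_0\|\geq n^{-\zeta}\big)\geq\frac12.$$

*The same holds for estimators of $r_0$. For every $\alpha\in(0,1)$, both statements remain true when the links are restricted to a Hölder ball of order $\alpha$ and sufficiently large fixed radius.*

The proof compares two models with the same covariate distribution and the same baseline hazard, and it allows the estimator to see the uncensored failure times. Theorem 2 also shows that the exponent in (3) is sharp, since a smaller exponent would improve Theorem 1.

The least favorable models in a minimax bound may change with $n$, so Theorem 2 alone does not contradict a statement such as (2). The next result concerns a fixed distribution. It is an individual lower bound of the kind studied by Antos et al. (2000).

**Theorem 3.** *Let $p,K,w,\zeta$ be as in Theorem 2. For every sequence of estimators $\widehat\beta_n$, there is a single $P\in\mathcal P(K,w)$, with a continuous link, such that*

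$$\limsup_{n\to\infty}P\big(\|\widehat\beta_n-\beta_0\|\geq n^{-\zeta}\big)\geq\frac12.$$

*The same holds for estimators of $r_0$.*

*If $p=2$ and $K>2$, the distributions here and in Theorem 2 can be chosen with two further properties. The support of $X$ is a compact convex set on which $X$ has an almost everywhere positive density. The density of every $X^\top\beta$ lies between $m$ and $Km$ on its entire support.*

In the construction, the link increases on an approximate Cantor set. Near each level line on which it increases, we move the covariate mass toward a single point of that line. The line can then be rotated about this point while crossing very little mass. Moving the mass all at once would create peaks in other projections, so we move it in many small layers. Each layer raises the projected densities only over its own range of directions, and the overlap of these ranges accounts for the ratio $K$.

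## 4 A Counterexample to the Cube-root Rate

Qin et al. (2023) state (2) under five conditions:

* (C1) requires $\Pr(\Delta=1)>0$ and $\Pr(Y>\tau)>0$.
* (C2) requires a positive Kullback–Leibler divergence between the true parameter and any other.
* (C3) restricts the links to take values in a fixed interval $[a,b]\subset(0,\infty)$.
* (C4) is the covariate condition described in Section 1.
* (C5) requires a quadratic expression, displayed as (11) below, to be comparable to $E\{r(X^\top\beta)-r_0(X^\top\beta_0)\}^2$.

We read (C4) in its strongest sense, with positive bounds that hold on the support of the index and do not depend on $\beta$. In (C2), as is necessary, links that agree almost everywhere on that support are identified, and cumulative hazards are compared on $[0,\tau]$.

**Corollary 1.** *Let $p=2$ and $\zeta>0$. For every sequence of estimators $\widehat\beta_n$, there is a fixed distribution satisfying (C1)–(C5), with a continuous nonconstant link, under which $n^\zeta\|\widehat\beta_n-\beta_0\|$ is not bounded in probability. The same holds for estimators of $r_0$.*

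Taking $\zeta=1/3$ and the maximum likelihood estimator shows that (2) needs an additional assumption. For this value of $\zeta$, any bound $K>2$ on the density ratio in (C4) admits a counterexample. The example contradicts neither consistency nor an $n^{-1/3}$ rate for the composite function $r_0(x^\top\beta_0)$.

## 5 Remarks

A simple assumption removes the difficulty. If, in addition to (A1)–(A3), all two-dimensional orthogonal projections of $X$ have uniformly bounded densities, then (3) holds with exponent one. This is shown at the end of the proof of Proposition 1. The proof of Theorem 1 then gives the rate $(\log n/n)^{1/2}$ for $\widetilde\beta$, for every $K$ and without smoothness of the link.

The lower bounds use the hazard model only through a quadratic bound on the Kullback–Leibler divergence. They therefore apply equally to monotone single-index regression with normal errors.

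We have not determined the subpolynomial factor in the minimax rate, the optimal exponent for Lipschitz links, or the exact rate of the maximum likelihood estimator. When the lower density bound is required on the entire support, our lower bounds cover only $p=2$ and $K>2$.

## Appendix

### Regularity Conditions

Fix $K\geq1$, $0<w\leq1$, $0<a<b$, $0<\eta\leq b-a$ and $0<c_0\leq1$.

(A1) $\|X\|\leq1$ almost surely. There is $m>0$ such that, for every unit vector $\beta$, the variable $X^\top\beta$ has a density that is at most $Km$ on $\mathbb R$ and at least $m$ on $[-w,w]$.

(A2) The link $r_0$ is non-decreasing, $a\leq r_0\leq b$, and $r_0(w/2)-r_0(-w/2)\geq\eta$.

(A3) $T$ and $C$ are independent given $X$, and $\Pr(C\geq\tau\mid X)\geq c_0$.

Condition (A1) implies $m\geq1/(2K)$. Any model satisfying (C3) and (C4), with a link that is nonconstant in the interior of the index support, satisfies (A1) and (A2) for some $w$ and $\eta$ after a translation and a rescaling. It suffices to move the origin to an interior point of the support whose index is a point of increase of $r_0$. These operations leave the rankings unchanged.

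In the proofs, $A$ denotes a finite constant whose value may change. Inequalities between densities hold almost everywhere.

### Proof of Proposition 1

Hyperplanes have probability zero. By continuity we may assume that $t'$ is finite and that $\beta'=\beta\cos\psi_0+e\sin\psi_0$, with $0<\psi_0<\pi$ and a unit vector $e\perp\beta$. Put $v_0=(t'-t\cos\psi_0)/\sin\psi_0$ and

$$Z_\psi=(X^\top\beta-t)\cos\psi+(X^\top e-v_0)\sin\psi.$$

The event in (3) is almost surely $\{Z_0Z_{\psi_0}<0\}$. Let $2\xi=\min(\psi_0,w/4)$, so that $\xi\geq w\|\beta-\beta'\|/16$. Since $Z_{2\xi}$ is a nonnegative combination of $Z_0$ and $Z_{\psi_0}$, it suffices to bound from below the probability of $\mathcal E=\{Z_0Z_{2\xi}<0\}$.

If $|v_0|\geq2$, then $X^\top e-v_0$ has constant sign and modulus at least one. Thus $\mathcal E$ occurs whenever $X^\top\beta$ lies in a certain interval of length $2\xi$ adjacent to $t$. This gives $\Pr(\mathcal E)\geq2m\xi$, which suffices.

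Suppose that $|v_0|<2$. Then $|t\cos\xi+v_0\sin\xi|\leq3w/4$, so $Z_\xi$ has density at least $m$ on $[-w/4,w/4]$. Write $Z_\psi=\varrho\sin(\psi-\Theta)$, with random $\varrho\neq0$ and $\Theta\in[0,\pi)$. Up to a null set, $\mathcal E^c=\{2\xi<\Theta<\pi\}$. On this event,

$$\lim_{\epsilon\downarrow0}\frac1{2\epsilon}\int_{2\xi}^{\pi}\frac{\mathbf 1(|Z_\psi|\leq\epsilon)}{\sin(\psi-\xi)}\,d\psi=\frac1{|\varrho|\sin(\Theta-\xi)}=\frac1{|Z_\xi|}.$$

Every $Z_\psi$ has density at most $Km$. Fatou's lemma and Fubini's theorem give

$$E\big(|Z_\xi|^{-1};\mathcal E^c\big)\leq Km\int_\xi^{\pi-\xi}\frac{d\psi}{\sin\psi}\leq2Km\log(2/\xi).$$

On the other hand, with $s=(w/4)\exp(-1)(\xi/2)^K$, the lower density bound gives

$$E\big(|Z_\xi|^{-1};|Z_\xi|\geq s\big)\geq2m\log\frac{w}{4s}=2m+2Km\log(2/\xi).$$

Subtracting yields $\Pr(\mathcal E)/s\geq2m$, which proves (3).

For (4), use $|x-x'|=\int|\mathbf 1(x\leq y)-\mathbf 1(x'\leq y)|\,dy$. When $r_0(-w/2)\leq y<r_0(w/2)$, the set $\{r_0\leq y\}$ is a half-line with endpoint in $[-w/2,w/2]$, so (3) applies.

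Finally, suppose that two-dimensional projections have densities at most $A_2$, and put $\kappa=\min\{1,m/(4A_2)\}$. In the case $|v_0|<2$, the event $\mathcal E$ contains $\{|Z_\xi|\leq\kappa\xi,\ |Z_{\xi+\pi/2}|>\kappa\}$. Its probability is at least $2m\kappa\xi-4A_2\kappa^2\xi\geq m\kappa\xi$. Hence (3) holds with exponent one. ∎

### Proof of Theorem 1

We first examine the matching. Across any cut $k$, equally many subjects rise and fall; call this number $D_k$.

The pairs kept in (M2) are disjoint. Indeed, no subject both rises and falls, and two pairs with the same first member, or the same second member, straddle nested sets of cuts, contrary to minimality.

The cuts across which a subject rises form an interval. Among three intervals with a common point, one lies in the union of the other two. Hence at most two of the subjects chosen in (M1) rise across any given cut, and likewise at most two fall across it. The cut $k$ therefore stays in $\mathcal K$ for at least $D_k/2$ rounds, and

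$$\text{at least }D_k/2\text{ pairs of }\mathcal M(\beta,\beta')\text{ straddle }k.\tag{5}$$

Let $\bar U$ be the conditional mean of $U$ given the covariates, and let $r_i=r_0(X_i^\top\beta_0)$. The pair $(i,j)$ contributes

$$\Big(\frac1{r_i}-\frac1{r_j}\Big)\int_0^\tau\Pr(Y_i\geq t\mid X_i)\Pr(Y_j\geq t\mid X_j)\,d\Lambda_0(t)$$

to $\bar U$, and the integral is at least $c_0^2\exp(-2/a)$. Almost surely $\beta_0$ produces no ties. With $c_1=c_0^2\exp(-2/a)/b^2$, we obtain

$$\bar U(\beta,\beta_0)\leq0,\qquad\bar U(\beta_0,\beta)\geq c_1\sum_{(i,j)\in\mathcal M(\beta_0,\beta)}(r_j-r_i).\tag{6}$$

The rankings correspond to cells of an arrangement of $\binom n2$ hyperplanes in $\mathbb R^p$, so there are at most $n^{2p}$ of them. Each $U$ is a sum of at most $n/2$ conditionally independent terms in $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-2/n$,

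$$\max_{\beta,\beta'}|U-\bar U|\leq x_n=\{(4p+1)n\log n\}^{1/2}.$$

On this event, (6) and the definition of $\widetilde\beta$ give $U(\beta_0,\widetilde\beta)\leq\max_\beta U(\beta,\beta_0)\leq x_n$. Thus $\bar U(\beta_0,\widetilde\beta)\leq2x_n$.

Symmetric differences of two open or closed half-spaces pick out at most $S_n=(n+1)^{2(p+1)}$ subsets of $n$ points. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation larger than $\epsilon$ by $8S_n\exp(-n\epsilon^2/32)$ (Devroye et al., 1996, Theorem 12.5). Hence, with probability at least $1-1/n$, the sample count of every such set is within $Ax_n$ of its expectation.

For $r_0(-w/2)\leq y<r_0(w/2)$, let $k=\#\{i:r_i\leq y\}$. For the rankings of $\beta_0$ and $\widetilde\beta$, the number $2D_k$ is the sample count of a set of the form in (3). The pairs straddling $k$ are those with $r_i\leq y<r_j$. By (5), their number is at least $(cn\|\widetilde\beta-\beta_0\|^K-Ax_n)/4$. Integrating over $y$ and using (6),

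$$2x_n\geq\frac{c_1\eta}{4}\big(cn\|\widetilde\beta-\beta_0\|^K-Ax_n\big).$$

Rearranging proves the theorem. ∎

### Construction of the Covariate Distributions

We work with points $(z,v)\in\mathbb R\times[-1,1]$. For a function $g$, write $g^\theta(t)=\int g(t-\theta v,v)\,dv$. If $g$ is the density of $(Z,V)$, then $g^\theta$ is the density of $Z+\theta V$.

Fix $\gamma>1$ and an even integer $B$ with $B^{\gamma-1}\geq32$. Set

$$M=\lfloor B^{\gamma-1}/16\rfloor,\qquad N=MB/2,\qquad d=\frac{\log N}{\gamma\log B}.$$

Then $B^\gamma/64\leq N\leq B^\gamma/32$, so $0<d<1$ and $d\to1$ as $B\to\infty$. Given $s_0>0$, let $s_k=s_0B^{-\gamma k}$ and $L_k=B^{(1-\gamma)k}$.

We use a self-affine family of rectangles similar to the carpets of McMullen (1984). A node $\omega$ of generation $k$ has a center $(z_\omega,v_\omega)$ and a rectangle

$$Q_\omega=I_\omega\times V_\omega=[z_\omega-s_k,z_\omega+s_k]\times[v_\omega-L_k,v_\omega+L_k].$$

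The root $\emptyset$ has generation zero and center $(0,0)$. The $N$ children of $\omega$ have centers

$$\big(z_\omega+8is_{k+1},\ v_\omega+4(i\bmod M)L_{k+1}\big),\qquad i=0,\ldots,N-1.$$

Their rectangles lie in $Q_\omega$. Their $z$-intervals lie within $s_k/4$ of $z_\omega$ and are separated by gaps of $6s_{k+1}$. They occupy $M$ distinct $v$-intervals, separated by gaps of $2L_{k+1}$, with $B/2$ children in each.

Let $q$ be a bounded probability density on $[-1,1]$. Put $q_\emptyset=q$, and let $q_\omega$ be the uniform density on $V_\omega$ for every other node. For $\omega$ of generation $k$, let $\chi_\omega(z)$ equal one for $|z-z_\omega|\leq s_k/2$, vanish outside $I_\omega$, and be linear in between.

Fix integers $\ell\geq J\geq1$. Write $k^-=\max(k-J,0)$, and let $\omega^-$ be the ancestor in generation $k^-$ of a node $\omega$ of generation $k$. With the first two sums taken over generation $k$, define

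$$g_k=\sum_\omega\chi_\omega(z)q_\omega(v),\qquad h_k=\sum_\omega\chi_\omega(z)q_{\omega^-}(v),\qquad\Pi=\frac1J\sum_{k=1}^\ell(g_k-h_k).$$

Finally, put $\sigma_k=s_k/L_{k-1}$, $\rho_k=s_k/L_{k^-}$ and $\delta=\rho_\ell/8$. For $k\geq1$,

$$\sigma_k=\sigma_{k-1}/B,\qquad\rho_{k+1}\leq\rho_k/B,\qquad B^{-(\gamma-1)(J-1)}\sigma_k\leq\rho_k\leq\sigma_k.\tag{7}$$

**Lemma 1.** *The following statements hold, with $A$ depending only on $\gamma$, $B$ and $\sup q$.*

*(i) $\Pi$ vanishes outside $Q_\emptyset$, has integral zero, and satisfies $q(v)+\Pi(z,v)\geq0$.*

*(ii) For all $\theta$, $-A/J\leq\Pi^\theta\leq\gamma-1+A/J$ and $|\Pi^\theta|\leq As_0/|\theta|$.*

*(iii) For $\omega$ of generation $\ell$, the set*

$$W_\omega=\{(z,v):|z-z_\omega|\leq s_\ell/4+\delta|v-v_\omega|,\ |v|\leq1\}$$

*lies in $Q_\emptyset$. On $W_\omega$, the function $q+\Pi$ equals a bounded probability density in $v$ alone. A point at which $q+\Pi>0$ belongs to at most one $W_\omega$.*

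*Proof.* (i) The first two assertions are immediate. We have $h_k\leq g_{k^-}$ and $g_0\leq q$, so every term on the right of

$$J(q+\Pi)=\sum_{k=1}^J(q-h_k)+\sum_{k=J+1}^\ell(g_{k-J}-h_k)+\sum_{k=\ell-J+1}^\ell g_k$$

is nonnegative.

(ii) Fix a line $z+\theta v=t$. We need four estimates.

(a) *If $|\theta|\leq\sigma_k$, the images of the rectangles of generation $k$ under $z+\theta v$ are at least $4s_k$ apart. In particular, $g_k^\theta\leq1$.*

Two such rectangles lie in distinct siblings of some generation $j\leq k$. Their $z$-coordinates differ by at least $6s_j$, while their values of $\theta v$ differ by at most $2|\theta|L_{j-1}\leq2s_j$.

(b) *Let $\kappa=\log2/\log B$. For $k\geq0$, we have $g_k^\theta\leq A2^{-k}s_0/|\theta|$. If $|\theta|>\sigma_k$, then also $g_k^\theta\leq A(\sigma_k/|\theta|)^\kappa$.*

We count the rectangles met by the line in successive generations $j$. While $|\theta|\leq\sigma_j$, there is at most one. At most $2\gamma$ generations satisfy $\sigma_j<|\theta|\leq B^{2\gamma-1}\sigma_j$, and each multiplies the count by at most $N$. In every later generation, $|\theta|>s_{j-1}/L_j$. The part of the line inside a parent then has $v$-extent less than $2L_j$, so it meets at most $B/2$ children.

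If there are $i$ such later generations up to $k$, the count is at most $N^{2\gamma}(B/2)^i$. Each rectangle contributes at most $2s_k\sup q_\omega/|\theta|\leq A\sigma_k/|\theta|$. The first bound follows from $i\leq k$. The second follows from $B^i\leq|\theta|/\sigma_k$.

(c) *If $|\theta|\leq\rho_k$, then $|g_k^\theta-h_k^\theta|\leq4|\theta|/\rho_k$.*

The line meets at most one of the sets $I_\omega\times V_{\omega^-}$. For distinct ancestors $\omega^-$, this follows from (a). For a common ancestor, it follows from the gaps of at least $6s_k$ and the bound $2|\theta|L_{k^-}\leq2s_k$. For the one remaining node, $\chi_\omega(t-\theta v)$ varies by at most $4|\theta|/\rho_k$ over $V_{\omega^-}$, and both $q_\omega$ and $q_{\omega^-}$ are probability densities on that interval.

(d) *The sum of $h_k^\theta$ over all $k$ with $\rho_k<|\theta|$ is at most $A$.*

For the terms with $k>J$ and $|\theta|>\sigma_{k-J}$, use $h_k\leq g_{k-J}$ and sum the second bound in (b). For every other term, the line meets at most one rectangle $Q_\nu$ of generation $k^-$.

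An interval $I$ of length $|I|\geq s_k$ meets at most $N(|I|/s_k)^d$ of the $z$-intervals of generation $k$. To see this, take the least $j\geq0$ with $s_j\leq|I|$. Then $I$ meets at most $N$ intervals of generation $j$, and each has $(s_j/s_k)^d$ descendants in generation $k$. Applying this to $I=t-\theta V_\nu$, which has length $2s_k|\theta|/\rho_k$, gives

$$h_k^\theta(t)\leq\frac{As_k}{L_{k^-}|\theta|}\Big(\frac{|\theta|}{\rho_k}\Big)^d=A\Big(\frac{\rho_k}{|\theta|}\Big)^{1-d}.$$

These bounds have a bounded sum by (7), which proves (d).

Combining (b), (c), (d) and (7), we find that $J\Pi^\theta$ differs by at most $A$ from

$$\sum_{k\leq\ell:\ \rho_k<|\theta|\leq\sigma_k}g_k^\theta.$$

By (a), each term lies in $[0,1]$. By (7), there are at most $(\gamma-1)J+1$ terms. This proves the first assertion of (ii). The second follows from $h_k\leq g_{k^-}$ and the first bound in (b).

(iii) Let $\omega_k$ be the ancestor of $\omega$ in generation $k$, with $\omega_\ell=\omega$. We have $|z_\omega-z_{\omega_k}|+s_\ell/4\leq s_k/4$ for all $k\leq\ell$. Together with $\delta\leq s_0/8$, this gives $W_\omega\subset Q_\emptyset$.

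Take $(z,v)\in W_\omega$, and let $j$ be the largest index with $v\in V_{\omega_j}$. If $1\leq k\leq\min(j+J,\ell)$, then $\delta|v-v_\omega|\leq2\delta L_{k^-}\leq s_k/4$. Hence $|z-z_{\omega_k}|\leq s_k/2$, and

$$g_k(z,v)=q_{\omega_k}(v),\qquad h_k(z,v)=q_{\omega_{k^-}}(v).\tag{8}$$

If $j+J<k\leq\ell$, then $z\in I_{\omega_{j+1}}$ by the preceding case, but $v\notin V_{\omega_{j+1}}$. The point therefore lies in no rectangle of generation $j+1$, and all four quantities in (8) vanish. So (8) holds for every $k$, and the sum defining $\Pi$ telescopes:

$$q(v)+\Pi(z,v)=\frac1J\sum_{k=\ell-J+1}^\ell q_{\omega_k}(v).$$

If this is positive, then $j>\ell-J$. In that case $z\in I_\omega$, which determines $\omega$. ∎

The next lemma supplies a distribution to be perturbed.

**Lemma 2.** *Let $p\geq2$ and $\gamma_1>1$. There is $w_1\in(0,1]$ such that, for every $\varepsilon_1>0$, some random vector $X=(Z,V,X')$ with $\|X\|\leq\sqrt p$ has the following properties for suitable $m_0,h_0>0$.*

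*(i) The density $f_0$ of $(Z,V)$ vanishes for $|v|>1$ and equals $m_0q(v)$ for $|z|\leq h_0$, where $q$ is a bounded positive probability density on $[-1,1]$. The $p-2$ coordinates of $X'$ have bounded densities and are independent of each other and of $(Z,V)$.*

*(ii) Every $X^\top\beta$ has density at most $\gamma_1m_0$ everywhere and at least $(1-\varepsilon_1)m_0$ on $[-w_1,w_1]$.*

*If $p=2$ and $\gamma_1>2$, one can also require that $f_0$ be positive almost everywhere on a compact convex support, and that the lower bound in (ii) hold on the entire support of every projection.*

*Proof.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Let $q$ be the probability density proportional to $\min\{\varphi_\sigma(v),\varphi_\sigma(\sigma^2)\}\mathbf 1(|v|\leq1)$, and start with $p$ independent coordinates of density $q$. A unit vector has a coordinate of modulus at least $p^{-1/2}$. Replace the corresponding variable by a normal one, and then replace the others. This shows that every projected density differs from $\varphi_\sigma$ by at most

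$$\sqrt p\,\|q-\varphi_\sigma\|_\infty+p^{3/2}\|\varphi_\sigma\|_\infty\|q-\varphi_\sigma\|_1=o(1/\sigma)\qquad(\sigma\to0).$$

We can therefore fix $\sigma<1$ and $m_1$ such that all projected densities are at most $\gamma_1^{1/2}m_1$, and at least $m_1$ on $[-w_1,w_1]$, where $w_1=\sigma^2$.

Now lower the density of $Z$ to $m_1$ on $[-h,h]$, for small $h$. If the last $p-1$ coordinates of $\beta$ have norm at least $\sqrt h$, the projected density changes by $O(\sqrt h)$. Otherwise it changes only on an interval $|t|=O(\sqrt h)$. There it is an average of values of the density of $Z$ on $[-w_1,w_1]$, divided by $|\beta_1|$, and so remains at least $m_1$. Renormalizing proves (i) and (ii).

For the last assertion, let $f_*(z,v)=(2\pi)^{-1}(1-z^2-v^2)^{-1/2}$ on the unit disc. This is the planar marginal of the uniform distribution on the sphere. Each of its projections is uniform on $[-1,1]$. Given that a projection equals $t$, the orthogonal coordinate divided by $\sqrt{1-t^2}$ has the arcsine distribution function $\Phi$ on $[-1,1]$.

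Take a bounded, positive, even density $q$ with $\|q-\Phi'\|_1\leq\epsilon$. With $m_0=1/(4+2h)$, set

$$f_0/m_0=4f_*(z-h,v)\mathbf 1(z>h)+4f_*(z+h,v)\mathbf 1(z<-h)+q(v)\mathbf 1(|z|\leq h).$$

The support consists of two half-discs joined by a rectangle, and is convex. By symmetry and weak continuity, it suffices to consider directions $(\cos\psi,\sin\psi)$ with $0<\psi<\pi/2$, at points $0\leq t<1+h'$, where $h'=h\cos\psi$. The projected density divided by $m_0$ is

$$2H(t-h')+2\{1-H(t+h')\}+\frac1{\cos\psi}\int\mathbf 1(|t-v\sin\psi|\leq h')q(v)\,dv,\tag{9}$$

where $H(t)=\Phi(t\cot\psi/\sqrt{1-t^2})$ for $|t|<1$ and $H(t)=1$ for $t\geq1$. The first two terms have sum at most two, and at least one if $t\geq h'$. Let $h\to0$. The errors in the following three cases are uniform.

* If $\sin\psi\geq\sqrt h$, the third term is $O(\sqrt h)$. For $t<h'$, the first term is $1-o(1)$.
* If $\sin\psi<\sqrt h$ and $t>2\sqrt h$, the third term vanishes and $t\geq h'$.
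* If $\sin\psi<\sqrt h$ and $t\leq2\sqrt h$, then $H(t\pm h')=\Phi\{(t\pm h')/\sin\psi\}+o(1)$. Hence (9) is within $\epsilon+o(1)$ of $2-\int\mathbf 1(|t-v\sin\psi|\leq h')\,d\Phi(v)$.

Thus (9) always lies between $1-\epsilon-o(1)$ and $2+\epsilon+o(1)$. Choosing $\epsilon$ and then $h$ small completes the proof. ∎

We now fix the parameters. Take $\gamma_1=(1+K)/2$, or $\gamma_1=(2+K)/2$ for the version with convex support. Choose $\gamma\in(\gamma_1,K)$ and $B$ so that $2\gamma d\zeta>1$ and, for Theorem 2, $d\geq\alpha$. Apply Lemma 2 with $\varepsilon_1$ so small that $\gamma<K(1-\varepsilon_1)$.

We work with $\|X\|\leq\sqrt p$ and $w\leq w_1$. Dividing $X$ by $\sqrt p$ at the end gives (A1), with $w_0=w_1/\sqrt p$. This changes distances between links only by a fixed factor, which is absorbed by starting from a slightly smaller $\zeta$.

Let $0<\varepsilon_0<\min(w/2,h_0/3,1/10)$. For a unit vector $u\in\mathbb R^2$, write $f_u$ for the density of the projection of $f$ on $u$. Let $f$ be a planar probability density, and let $F$ be the distribution function of a law on finitely many points $t_i$, with masses $\mu_i$. Call $(f,\theta,F)$ *admissible* if the following three conditions hold.

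1. The density $f$ vanishes outside the support of $f_0$ and is positive almost everywhere on it.

2. For some $\varepsilon<\varepsilon_0$, the quantities $|\theta|$, $\max_i|t_i|$ and $\|f-f_0\|_1$ are at most $\varepsilon$, and for every $u$,
$$f_{0,u}-\varepsilon\leq f_u\leq\gamma m_0(1+\varepsilon_0)+\varepsilon.\tag{10}$$

3. For some $h>0$ and bounded probability densities $q_i$ on $[-1,1]$, we have $f(z,v)=m_0q_i(v)$ whenever $|z+\theta v-t_i|\leq h$.

The *initial triple*, with $f=f_0$, $\theta=0$ and a unit atom at zero, is admissible.

A triple defines a model as follows. Let $(Z,V)$ have density $f$, keep $X'$ as in Lemma 2, and set

$$\beta_0=\frac{(1,\theta,0,\ldots,0)^\top}{\sqrt{1+\theta^2}},\qquad r_0(x)=a+(b-a)F\big(x\sqrt{1+\theta^2}\big),\qquad\lambda_0\equiv1/\tau,\qquad C\equiv2\tau.$$

Conditions (A2) and (A3) hold whenever $F$ is supported in $[-\varepsilon_0,\varepsilon_0]$.

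To check the density bounds in (A1), write a unit vector as $(\varrho u,\beta')$ with $\varrho\geq0$ and $\beta'\in\mathbb R^{p-2}$. If $\|\beta'\|\geq\varepsilon_0^{1/2}$, then $X'^\top\beta'$ has density at most $A\varepsilon_0^{-1/2}$. Replacing $f_0$ by $f$ therefore changes the projected density by at most $A\varepsilon_0^{1/2}$. Otherwise $\varrho\geq1-\varepsilon_0$, and we rescale (10) and convolve it with the law of $X'^\top\beta'$. In both cases, as $\varepsilon_0\to0$, the projected density is at most $\gamma m_0+o(1)$, and at least $(1-\varepsilon_1)m_0-o(1)$ wherever Lemma 2 gives a lower bound.

We fix $\varepsilon_0$ so that the ratio of these bounds is at most $K$. This argument uses condition 2 only with $\varepsilon=\varepsilon_0$.

**Lemma 3.** *Let $(f,\theta,F)$ be admissible and let $\epsilon>0$. For all large $n$, there are two admissible triples $(f',\theta_e,F_e)$, $e=0,1$, depending on $n$, with the following properties.*

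*(i) The total variation distance between their laws of $n$ copies of $(T,X)$ tends to zero. The distance between their directions and the distance between their links, each multiplied by $n^\zeta$, tend to infinity.*

*(ii) Outside a set whose area and $f$-probability are at most $\epsilon$, we have $f'=f$ and $F_e(z+\theta_ev)=F(z+\theta v)$. The new directions and links are within $\epsilon$ of the original ones.*

*(iii) With $\mu=\max_i\mu_i$, we have $\sup|F_e-F|\leq\mu$, and no atom of $F_e$ exceeds $\mu/2$.*

*Proof.* Shrink $h$ so that the strips in condition 3 are disjoint and $|\theta|+h\leq\varepsilon_0$. We will fix $J$ large and then $s_0\leq h/2$ small, neither depending on $n$. Let $\ell$ be the least integer with $N^\ell\geq\sqrt n\log n$. For large $n$, we have $\ell\geq J$ and

$$\delta\asymp B^{-\ell}\asymp(\sqrt n\log n)^{-1/(\gamma d)},$$

so $n^\zeta\delta\to\infty$. Let $\Pi_i$ be the function of Lemma 1 built from $q_i$, and let $\Psi(x)=\mathbf 1(x\geq0)$. Define $\theta_e=\theta+e\delta$ and

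$$f'(z,v)=f(z,v)+(1-n^{-2})m_0\sum_i\Pi_i(z+\theta v-t_i,v),$$

$$F_e(x)=\sum_i\mu_iN^{-\ell}\sum_\omega\Psi\Big(\frac{x-t_i-z_\omega-e\delta v_\omega}{s_\ell}\Big),$$

where $\omega$ ranges over generation $\ell$. Let $S$ be the union of the strips $|z+\theta v-t_i|\leq s_0$. It lies in the support of $f_0$, because $|z|\leq3\varepsilon_0\leq h_0$ on $S$. Its area and probability are $O(s_0)$.

*Admissibility.* By Lemma 1(i), $f'$ is a probability density, $f'\geq n^{-2}f$, and $f'=f$ outside $S$. This gives condition 1. The slope, the atoms and the $L_1$ distance from $f_0$ all move by $O(s_0)$.

For (10), consider $u=(1,\vartheta)/\sqrt{1+\vartheta^2}$, so that $f_u(t)=\sqrt{1+\vartheta^2}\,f^\vartheta(t\sqrt{1+\vartheta^2})$. Suppose first that $|\vartheta-\theta|\leq h/4$. A line $z+\vartheta v=t$ that meets $S$ then stays, for $|v|\leq1$, in a single strip of condition 3. On this line $f^\vartheta(t)=m_0$, and Lemma 1(ii) gives

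$$m_0(1-A/J)\leq(f')^\vartheta(t)\leq m_0(\gamma+A/J).$$

Also $\sqrt{1+\vartheta^2}\leq1+\varepsilon_0$. If instead $|\vartheta-\theta|>h/4$, the other bound in Lemma 1(ii) gives $|f_u'-f_u|=O(s_0)$, uniformly in $\vartheta$ and $\ell$. The remaining directions follow by a change of sign and weak continuity. Taking $J$ large and $s_0$ small therefore preserves condition 2, with a slightly larger $\varepsilon<\varepsilon_0$.

In the coordinates $(z',v)=(z+\theta v-t_i,v)$, the strip $|z'-z_\omega+e\delta(v-v_\omega)|\leq s_\ell/4$ lies in $W_\omega$. Lemma 1(iii) now gives condition 3 for both triples.

*Properties (ii) and (iii).* The $(i,\omega)$ term of $F_e(z+\theta_ev)$ is

$$\mu_iN^{-\ell}\Psi\Big(\frac{z'-z_\omega+e\delta(v-v_\omega)}{s_\ell}\Big).$$

Outside $W_\omega$, it equals $\mu_iN^{-\ell}\mathbf 1(z'>z_\omega)$ for both values of $e$. Since $W_\omega\subset Q_\emptyset$, the first assertion of (ii) follows for small $s_0$. Each old atom is split within $[t_i-s_0,t_i+s_0]$ into $N^\ell$ equal atoms, which are distinct by estimate (a). This gives (iii) and, for small $s_0$, the rest of (ii).

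*Property (i).* By the preceding paragraph and Lemma 1(iii),

$$|F_1(z+\theta_1v)-F_0(z+\theta_0v)|\leq N^{-\ell},$$

except at points of $S$ where $q_i+\Pi_i=0$. At those points $f'=n^{-2}f$. With probability at least $1-1/n$, no sampled covariate is exceptional.

For $x,x'\geq a$, the Kullback–Leibler divergence between exponential laws with means $\tau x$ and $\tau x'$ is at most $(x-x')^2/a^2$. Conditioning on the covariates and applying Pinsker's inequality bounds the total variation distance by $1/n+A\sqrt nN^{-\ell}$, which tends to zero.

The two directions differ by at least a constant multiple of $\delta$. The mean of $F_1$ exceeds that of $F_0$ by

$$\delta N^{-\ell}\sum_\omega v_\omega\geq2(M-1)L_1\delta\geq\delta/32.$$

Both means have modulus at most $\varepsilon_0$, and the two factors $(1+\theta_e^2)^{-1/2}$ differ by at most $\varepsilon_0\delta$. The integrals of the two links over $[-w,w]$ therefore differ by at least $(b-a)(1/64-\varepsilon_0^2)\delta$. The Cauchy–Schwarz inequality gives the required separation in $L_2$. ∎

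### Proof of Theorem 2

We use Le Cam's two-point argument. Suppose that two parameters are at least $2x$ apart and that the two sample laws are at total variation distance $\upsilon$. The events that an estimator has error less than $x$ for the respective parameters are disjoint. Under one of the two laws, the error is therefore at least $x$ with probability at least $(1-\upsilon)/2$. Lemma 3, applied to the initial triple, gives both minimax statements.

For the Hölder restriction, keep $f'$ and replace $\Psi$ by the uniform distribution function on $[-1/4,1/4]$. The two models still belong to $\mathcal P(K,w)$. The proof of Lemma 3(i) is unchanged, since it uses only that the law of $\Psi$ is supported in this interval.

For $j\leq\ell$, the law $F_e$ assigns mass $N^{-j}$ to the image of each rectangle of generation $j$ under $z+e\delta v$. By estimate (a), these images are at least $4s_j$ apart. An interval $I$ with $s_{j+1}<|I|\leq s_j$ and $j<\ell$ thus has mass at most $N^{-j}\leq N(|I|/s_0)^d$. If $|I|\leq s_\ell$, its mass is at most $2N^{-\ell}|I|/s_\ell\leq2(|I|/s_0)^d$. If $|I|>s_0$, its mass is at most $1\leq(|I|/s_0)^d$. Both links are therefore Hölder of order $d\geq\alpha$, with a constant independent of $n$. ∎

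### Proof of Theorem 3

Fix the sequence of estimators. Starting from the initial triple and $n_0=1$, we construct admissible triples $(f^{(j)},\theta^{(j)},F^{(j)})$, with models $P_j$, and increasing integers $n_j$.

At step $j$, apply Lemma 3 to the previous triple with $\epsilon_j=2^{-j}n_{j-1}^{-1-\zeta}$. Choose $n_j$ so large that the two new directions are at least $4n_j^{-\zeta}$ apart and the two sample laws are within $1/j$ in total variation. By the two-point argument, we can select one of the two triples so that

$$P_j\big(\|\widehat\beta_{n_j}-\beta_0(P_j)\|\geq2n_j^{-\zeta}\big)\geq(1-1/j)/2.$$

By Lemma 3(ii), $\theta^{(j)}$ converges and $f^{(j)}$ converges in $L_1$. The areas of the modified sets are summable, so almost every point is modified only finitely often. The limiting density therefore satisfies condition 1. The bounds in condition 2 pass to the limit with $\varepsilon=\varepsilon_0$. By Lemma 3(iii), $F^{(j)}$ converges uniformly and its largest jump tends to zero. Its limit is a continuous distribution function supported in $[-\varepsilon_0,\varepsilon_0]$.

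The limiting triple thus defines a model $P\in\mathcal P(K,w)$. The joint densities of $(T,X)$ converge almost everywhere, so $P_j\to P$ in total variation. By Lemma 3(ii), the laws of one observation under $P_{k-1}$ and $P_k$ are within $\epsilon_k$ of each other, and

$$\sum_{k>j}\epsilon_k\leq2^{-j}n_j^{-1-\zeta}.$$

Hence the laws of $n_j$ observations under $P_j$ and $P$ are within $2^{-j}$, and the two directions are within $n_j^{-\zeta}$. It follows that

$$P\big(\|\widehat\beta_{n_j}-\beta_0\|\geq n_j^{-\zeta}\big)\geq(1-1/j)/2-2^{-j}.$$

The proof for the link is identical. When $p=2$ and $K>2$, we start from the second construction in Lemma 2. Condition 1 and (10) then give the two additional properties, both here and in Theorem 2. ∎

### Proof of Corollary 1

Choose $K>2$ and $\zeta'$ with $1/(2K)<\zeta'<\zeta$. Apply the convex-support version of Theorem 3 with exponent $\zeta'$. The error multiplied by $n^\zeta$ is then not bounded in probability. Conditions (C1), (C3) and (C4) hold by construction.

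If the divergence in (C2) is zero, the two conditional hazards agree almost everywhere. The normalization at $\tau$ gives $r(X^\top\beta)=r_0(X^\top\beta_0)$ almost surely and $\Lambda=\Lambda_0$ on $[0,\tau]$. By (4), $\beta=\beta_0$. Hence $r=r_0$ almost everywhere on the support of the index.

For (C5), abbreviate $r=r(X^\top\beta)$ and $r_0=r_0(X^\top\beta_0)$, and put $S_r(y)=E\{\mathbf 1(Y\geq y)/r\}$. The expression in that condition is

$$E\{\Delta(r_0/r-1)^2\}-E\big[\Delta\{S_r(Y)/S_{r_0}(Y)-1\}^2\big]=E\{\Delta\operatorname{var}(r_0/r\mid Y,\Delta)\}.\tag{11}$$

The equality holds because $S_r(y)/S_{r_0}(y)=E(r_0/r\mid Y=y,\Delta=1)$. Given $Y=y\leq2\tau$ and $\Delta=1$, the law of $X$ has a density relative to its marginal law that is proportional to $r_0^{-1}\exp\{-y/(\tau r_0)\}$. This density is bounded away from zero and infinity. Thus (11) is comparable to $\operatorname{var}(r_0/r)$, and hence to $\inf_{k>0}E(kr-r_0)^2$.

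The infimum is at most $E(r-r_0)^2$. For the converse, note that $r_0$ takes each of the values $a$ and $b$ with positive probability. If $k\geq1$, then $kr-r_0\geq(k-1)a$ on $\{r_0=a\}$. If $k\leq1$, then $r_0-kr\geq(1-k)b$ on $\{r_0=b\}$. Therefore $(k-1)^2\leq AE(kr-r_0)^2$, and the triangle inequality gives $E(r-r_0)^2\leq AE(kr-r_0)^2$. This proves (C5). ∎
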